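\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ntr}{\overline{\operatorname{tr}}\,}
\newcommand{\pol}{\operatorname{pol}}

\begin{document}

\title{Guaranteed Neural Network Model Compression Costs One Bit per Weight for Every Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many bits are needed to compress a Gaussian ReLU network when a bound on the worst-case output error must be guaranteed in polynomial time. The network has width $n$, depth $L$ up to a small power of $n$, and input dimension somewhat below $n$. Truncation to $\log_2(1/\gamma)+O(\log n)$ bits per weight is shown to have error at most $\gamma$ with high probability. Guaranteeing the same error takes $L+\log_2(1/\gamma)\pm O(\log n)$ bits per weight. The upper bound is attained by truncation with a spectral certificate. The lower bound concerns the total description length and applies to every compressed format and every decoder. It assumes that non-Gaussian component analysis is hard well below its conjectured threshold. Its proof is an unconditional reduction which turns Gaussian data into a Gaussian network, and data with a hidden direction into a network that cannot be compressed.
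\end{abstract}

\section{Introduction}

Deep neural networks are routinely quantized, pruned or distilled before they are deployed on small devices. In a safety-critical system, the compressed model must come with a bound on its deviation from the original that holds for all admissible inputs. Cooke, Mo and Xiang \cite{cooke} formulated this guaranteed error for weight quantization. They expressed it as the largest output of a merged network and evaluated it on a Gaussian ReLU network with truncated weights. Other analyses of the same kind of error include \cite{paulsen,qeb,debbas}. Behind these methods lies a design question: how far can a network be compressed if the guarantee has to be computed efficiently?

The known obstructions concern adversarially chosen networks. Verification is NP-hard \cite{katz}, even after small random noise is added to the weights \cite{soltanalian}, and uniform rounding needs a number of bits linear in the depth in the worst case \cite{gonon}. Gaussian networks are far more stable, and their Lipschitz constants barely grow with the depth \cite{dirksen}. One might therefore hope that typical networks admit guaranteed compression to very few bits, given a better verifier or a format designed to be verified.

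We show that, under an average-case hardness hypothesis, neither can achieve this. For a Gaussian network of depth $L$, the guarantee costs $L$ additional bits per weight, up to a logarithmic term. When the depth is a small power of the width, $O(\log L)$ bits per weight give error at most $1$, whereas $L\pm O(\log L)$ bits are necessary and sufficient to guarantee it. To our knowledge, no computational lower bound on the size of a guaranteed compression of a typical network was known before.

Hardness of verifying one given quantizer would not imply this, since a compressor can choose its output to make verification easy. We construct instead a distribution of networks that appears Gaussian to efficient algorithms, but whose input--output maps determine nearly all weights to about $L$ bits. A sound compressor must give up on these networks, and so it must also give up on Gaussian ones.

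Several ideas come from earlier work. Our certificate uses the slope inequality underlying LipSDP \cite{fazlyab}, with one multiplier per layer. The bound on the true error follows the concentration and region counting argument of Hand and Voroninski \cite{hand}. Rotating a hidden vector into a top eigenspace to prove hardness of certification is due to Bandeira, Kunisky and Wein \cite{bkw}. Undetectable structure has been planted in a single Gaussian layer to create backdoors \cite{goldwasser,bogdanov}. That the bends in the zero set of a neuron reveal its weights is known from model extraction \cite{rolnick,carlini}.

Section II sets up the problem and states the main theorem. Section III proves the upper bounds and Section IV the lower bound. Section V gives an example, and Section VI concludes.

\section{Preliminaries}

Let $\sigma$ be the entrywise ReLU function. We consider networks $\Phi=\Phi_W$ on $\mathcal U=[-1,1]^d$ given by
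\begin{align}\label{eq:nn}
\begin{cases}
h_0=u,\\
z_\ell=W_\ell h_{\ell-1},\quad h_\ell=\sigma(z_\ell),\quad \ell=1,\dots,L,\\
\Phi(u)=W_{L+1}h_L,
\end{cases}
\end{align}
where $W_\ell\in\R^{n_\ell\times n_{\ell-1}}$, $n_0=d$, $n_1=\dots=n_L=n$ and $n_{L+1}=1$. The network is \emph{Gaussian} if its weights are independent and those of $W_\ell$ have law $N(0,2/n_{\ell-1})$. This is the He initialization, with zero biases. \emph{Truncation with step $\delta$} rounds each entry of $W_\ell$ toward zero to a multiple of $\delta\sqrt{2/n_{\ell-1}}$.

Throughout, $n\to\infty$. The parameters $d$, $L$ and the tolerance $\gamma$ are efficiently computable from $n$ and satisfy
\begin{align}\label{eq:regime}
n^{0.9}\le d\le n^{0.99},\qquad \log n\le L\le n^{c_0},\qquad 2^{-L}\le\gamma\le1,
\end{align}
where $c_0>0$ is a sufficiently small absolute constant. The exponents are not optimized. The number of weights is $M\le Ln^2$. Norms are Euclidean or spectral unless marked otherwise, $c$ and $C$ are positive absolute constants that may change from line to line, and \emph{w.h.p.} means with probability $1-o(1)$. We write $\Ot(x)$ for a quantity of norm at most $L^Cx$. The constant $c_0$ is chosen last, so that all terms of the form $\Ot(n^{-c})$ that occur below tend to zero.

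\begin{definition}\label{def:comp}
For a function $F:\mathcal U\to\R$, put $\rho(\Phi,F)=\sup_{u\in\mathcal U}|\Phi(u)-F(u)|$. A \emph{certified compressor of rate $b$} consists of a fixed list of at most $2^{bM}$ functions and a randomized polynomial-time algorithm. On every network (\ref{eq:nn}), the algorithm either reports failure or returns the index of a listed function $F$ with $\rho(\Phi,F)\le\gamma$.
\end{definition}

\begin{remark}
Any efficient compression method followed by a sound efficient verifier is of this form. The listed functions need not be networks, or even computable. Mixed precision, vector quantization, pruning, retraining and distillation are thus all covered. As is customary for Gaussian average-case problems, we ignore the discretization of real numbers. Our reduction uses only Gaussian sampling and standard linear algebra.
\end{remark}

Some hardness assumption is needed for a lower bound, because the error of a truncated network could be checked efficiently if $\mathrm P=\mathrm{NP}$. For $0<p<1$, let $\nu_p$ be the law of
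\begin{align}\label{eq:nu}
(\varepsilon-p)/\sqrt p+\sqrt p\,g,
\end{align}
where $\varepsilon\sim\mathrm{Bernoulli}(p)$ and $g\sim N(0,1)$ are independent. It has mean $0$ and variance $1$. In \emph{non-Gaussian component analysis}, one observes samples in $\R^r$. In the \emph{null case} they are independent $N(0,I_r)$ vectors. In the \emph{planted case} a uniformly random unit vector $y$ is drawn once, and the samples are independent with law $\nu_p$ along $y$ and, independently, standard Gaussian on $y^\perp$.

\begin{hypothesis}\label{hyp}
For $p=r^{-1/20}$, no randomized polynomial-time test distinguishes the two cases from $r^{4/3}$ samples with both error probabilities tending to zero.
\end{hypothesis}

\begin{remark}
The hypothesis is unproved, but it lies well inside the conjectured hard regime. Low-degree polynomial tests fail up to about $r^{3/2}p=r^{1.45}$ samples, even for the noiseless two-point law from which $\nu_p$ is obtained by adding noise \cite{eppert}. For constant $p$, there are sum-of-squares lower bounds up to nearly $r^{3/2}$ samples \cite{dkpp}. The noise in (\ref{eq:nu}) is far larger than the known lattice algorithms tolerate; see the discussion in \cite{maowein}.
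\end{remark}

\begin{theorem}\label{thm:main}
Let $\Phi$ be a Gaussian network and assume (\ref{eq:regime}).
\begin{itemize}
\item[(a)] Truncation to $\log_2(1/\gamma)+C\log n$ bits per weight has error at most $\gamma$ w.h.p.
\item[(b)] Some certified compressor of rate $L+\log_2(1/\gamma)+C\log n$ succeeds w.h.p.
\item[(c)] Under Hypothesis \ref{hyp}, no certified compressor of rate at most $L+\log_2(1/\gamma)-C\log n$ succeeds w.h.p.
\end{itemize}
\end{theorem}

We use standard concentration inequalities, net arguments and norm bounds for sub-Gaussian matrices as in \cite{vershynin}. One sharper estimate is needed.

\begin{lemma}\label{lem:norm}
Let $A$ be a symmetric block matrix indexed by a path or cycle with between $3$ and $2L$ vertices. Suppose that its only nonzero blocks are $A_{\ell,\ell-1}=A_{\ell-1,\ell}^\top=G_\ell$, where the $G_\ell\in\R^{n\times n}$ have independent $N(0,2/n)$ entries. Then $\Pr(\|A\|>4+t)\le e^{-cnt^2}$ for $t\ge n^{-1/4}$.
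\end{lemma}
\begin{IEEEproof}
Consider a symmetric $N\times N$ matrix with independent centered Gaussian entries on and above the diagonal. If the variances are at most $v_*^2$ and sum to at most $v^2$ in each row, then by \cite[Theorem 1.1]{bvh} its expected norm is at most
$(1+\eta)\big(2v+6v_*\sqrt{\log N/\log(1+\eta)}\big)$ for $0<\eta\le1/2$.
With $v=2$, $v_*^2=2/n$ and $\eta=n^{-1/3}$, this gives $\E\|A\|\le4+o(n^{-1/4})$. Gaussian concentration gives the claim.
\end{IEEEproof}

\section{Quantization Error Computation}

For weights $W$, let $A(W)$ be the symmetric block tridiagonal matrix with zero diagonal blocks and subdiagonal blocks $W_2,\dots,W_L$. Put $\omega(W)=\|A(W)\|/2$. By Lemma \ref{lem:norm}, a Gaussian network has $\omega(W)\le2+1/L$ w.h.p. For a sequence $x=(x_1,\dots,x_L)$, put $\|x\|_\kappa^2=\sum_\ell\kappa^{-2\ell}\|x_\ell\|^2$.

\begin{lemma}\label{lem:sector}
Let $\kappa\ge(1+1/L)\max\{1,\omega(W)\}$. If $x_0=0$ and $\|x_\ell\|^2\le\langle x_\ell,W_\ell x_{\ell-1}+f_\ell\rangle$ for $1\le\ell\le L$, then $\|x\|_\kappa\le(L+1)\|f\|_\kappa$.
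\end{lemma}
\begin{IEEEproof}
Put $\hat x_\ell=\kappa^{-\ell}x_\ell$. Summing the inequalities with weights $\kappa^{-2\ell}$ gives
$\|x\|_\kappa^2\le\hat x^\top A(W)\hat x/(2\kappa)+\|x\|_\kappa\|f\|_\kappa$.
The first term on the right is at most $\frac{L}{L+1}\|x\|_\kappa^2$.
\end{IEEEproof}

Taking a single nonzero $f_m$ shows that, if $\omega(W)\le2+1/L$, then for all diagonal $0/1$ matrices $D_j$,
\begin{align}\label{eq:prod}
\|D_\ell W_\ell\cdots D_{m+1}W_{m+1}\|\le CL\,2^{\ell-m},\qquad 1\le m<\ell\le L.
\end{align}

Now let $W'$ be a second set of weights, and mark all its quantities with a prime. Put $E_\ell=W_\ell-W'_\ell$, $\epsilon=\max_{\ell\ge2}\|E_\ell\|$, $\Delta_\ell=h_\ell-h'_\ell$ and $\kappa=(1+1/L)\max\{1,\omega(W),\omega(W')\}$.

\begin{theorem}\label{thm:cert}
For all $W$ and $W'$,
\begin{align}\label{eq:cert}
\rho(\Phi,\Phi')\le\kappa^L(L+1)\sqrt d\,\Big[\|W_{L+1}\|\big(\|E_1\|+(L+1)\epsilon\|W_1'\|\big)+\epsilon\|W_1'\|\Big].
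\end{align}
If $W$ is Gaussian and $W'$ is its truncation with step $\delta\le1/L$, then the right side is at most $CL^2\sqrt n\,2^L\delta$ w.h.p.
\end{theorem}
\begin{IEEEproof}
ReLU satisfies $\|\sigma(z)-\sigma(z')\|^2\le\langle\sigma(z)-\sigma(z'),z-z'\rangle$. Apply Lemma \ref{lem:sector} to $h'$ with weights $W'$ and $f=(W_1'u,0,\dots,0)$. Then apply it to $\Delta$ with weights $W$ and $f_\ell=E_\ell h'_{\ell-1}$. This gives
\begin{align}\label{eq:hidden}
\|h'\|_\kappa\le(L+1)\|W_1'\|\sqrt d,\qquad
\|\Delta\|_\kappa\le(L+1)\big(\|E_1\|\sqrt d+\epsilon\|h'\|_\kappa\big).
\end{align}
Since $\Phi-\Phi'=W_{L+1}\Delta_L+E_{L+1}h'_L$, (\ref{eq:cert}) follows.

Under truncation, the entries of $E_\ell$ are independent, symmetric and bounded by $\delta\sqrt{2/n_{\ell-1}}$. Hence w.h.p., for all $\ell$,
\begin{align}\label{eq:E}
\|E_\ell\|\le C\delta\sqrt{n/n_{\ell-1}},\qquad \|W_\ell\|\le C\sqrt{n/n_{\ell-1}}.
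\end{align}
Finally, $\omega(W')\le\omega(W)+\epsilon\le2+C/L$, so $\kappa^L\le C2^L$.
\end{IEEEproof}

The true error does not contain the factor $2^L$. The reason is that a Gaussian layer is almost nonexpansive on any fixed subspace of small dimension.

\begin{lemma}\label{lem:sub}
Let $\Omega\in\R^{n\times m}$, $m\le n$, have independent $N(0,1)$ entries. Except with probability $\exp(Cm\log n-cn/L^2)$, the map $x\mapsto\sigma(\Omega x)$ has squared Lipschitz constant at most $(1+1/L)n/2$.
\end{lemma}
\begin{IEEEproof}
We may assume $m\le cn/L^2$. Let $g_i$ be the rows of $\Omega$. It suffices to bound $\|\sum_{i\in I}g_ig_i^\top\|$ for the active set $I$ of each cell of the arrangement $\{g_i^\perp\}$. Almost surely, each cell has an extreme ray $v$ orthogonal to exactly $m-1$ rows. If $J$ indexes these rows, then $I\subseteq J\cup\{i\notin J:g_i^\top v>0\}$. There are at most $2n^m$ choices of $J$ and of the sign of $v$.

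For each choice, $v$ is independent of the rows outside $J$, and $\E[\mathbf 1\{g^\top v>0\}gg^\top]=I_m/2$ by symmetry. By Bernstein's inequality and a net, those rows contribute at most $n/2+n/(4L)$, except with probability $2\cdot9^me^{-cn/L^2}$. The rows in $J$ contribute at most $n/(4L)$, except with probability $e^{-cn/L}$. A union bound finishes the proof.
\end{IEEEproof}

\begin{theorem}\label{thm:true}
If $W$ is Gaussian and $W'$ is its truncation with step $\delta\le1/L$, then $\rho(\Phi,\Phi')\le CL\sqrt n\,\delta$ w.h.p.
\end{theorem}
\begin{IEEEproof}
The pair $(h_{\ell-1},h'_{\ell-1})$ is a hidden state of the merged network of \cite{cooke}, which has width $2n$. It is therefore linear in $u$ on each of at most $(2n+1)^{dL}$ regions. On each region, both vectors lie in a subspace of dimension at most $2d$, and these subspaces are independent of $W_\ell$. Since $L^3d\log n=o(n)$, Lemma \ref{lem:sub} applies w.h.p. to all of them, for all $\ell$.

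It follows that $\|h_\ell\|\le C\sqrt n$ on $\mathcal U$. By (\ref{eq:E}), $\|\Delta_1\|\le C\delta\sqrt n$ and, for $\ell\ge2$,
\[
\|\Delta_\ell\|\le(1+1/L)\|\Delta_{\ell-1}\|+C\delta\big(\|h_{\ell-1}\|+\|\Delta_{\ell-1}\|\big).
\]
Thus $\|\Delta_L\|\le CL\sqrt n\,\delta$, and (\ref{eq:E}) for the output layer gives the claim.
\end{IEEEproof}

W.h.p. no weight exceeds $n$ standard deviations, so the truncated network takes $\log_2(1/\delta)+O(\log n)$ bits per weight. Theorem \ref{thm:main}(a) follows with $\delta=\gamma/n$. For (b), take $\delta=\gamma2^{-L}/n$, and report failure if a weight is out of range or the right side of (\ref{eq:cert}) exceeds $\gamma$.

\section{Lower Bound for Guaranteed Compression}

Put $R=L+\log_2(1/\gamma)$, so that $R\le2L$. Also put
\begin{align}\label{eq:par}
r=\lceil n^{4/5}\rceil,\qquad p=r^{-1/20}\asymp n^{-0.04},\qquad k=\lceil p^{-3/2}\rceil\asymp n^{0.06}.
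\end{align}
Then $kr\le d$ and $2kLn\le r^{4/3}$. This section proves the following unconditional statement.

\begin{theorem}\label{thm:red}
There is a randomized polynomial-time map from $2kLn$ samples in $\R^r$ to a network $\Phi$ with the following properties. In the null case, $\Phi$ is exactly Gaussian. In the planted case, for every fixed list of at most $2^{(R-C\log n)M}$ functions, w.h.p. $\rho(\Phi,F)>\gamma$ for all listed $F$.
\end{theorem}

Theorem \ref{thm:main}(c) follows at once. Apply the map, run the compressor, and answer ``null'' if it succeeds. In the planted case it succeeds with probability $o(1)$, so success w.h.p. on Gaussian networks would contradict Hypothesis \ref{hyp}.

\subsection{Rigid Networks}

We first identify a deterministic property that obstructs compression.

\begin{definition}\label{def:rigid}
Let $\Lambda\ge n^{10}$. A point $u\in[-\frac12,\frac12]^d$ is a \emph{probe} of the hidden neuron $(\ell,i)$ if $z_{\ell,i}(u)=0$, every other hidden neuron $(m,j)$ has $|z_{m,j}(u)|\ge2^m/\Lambda$, and
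\[
|\partial\Phi/\partial h_{\ell,i}|\cdot\|\nabla_u z_{\ell,i}\|\ge2^L/\Lambda\quad\text{at }u.
\]
The network is \emph{$\Lambda$-rigid} if $\max_\ell\|W_\ell\|\le n$, $\omega(W)\le2+1/L$, and for each neuron $(\ell,i)$ with $2\le\ell\le L$ there is an orthogonal projection $\Pi$ on $\R^n$, of rank at least $n-n/L$, such that
\begin{align}\label{eq:rigid}
\|\Pi w\|\le\Lambda2^{-\ell}\sup\{|w^\top h_{\ell-1}(u)|:u\text{ is a probe of }(\ell,i)\}\qquad\text{for all }w\in\R^n.
\end{align}
\end{definition}

\begin{lemma}\label{lem:vol}
For every function $F$, the set of $\Lambda$-rigid $W\in\R^M$ with $\rho(\Phi_W,F)\le\gamma$ has volume at most $\Lambda^{CM}2^{-RM}$.
\end{lemma}
\begin{IEEEproof}
The set lies in $[-n,n]^M$, so we may assume $2^{-R}\le\Lambda^{-4}$. Cover $[-n,n]^M$ by at most $\Lambda^{3M}$ cubes of side $\Lambda^{-2}$, and let $\mathcal S$ be the part of the set in one cube. For $W,W'\in\mathcal S$, (\ref{eq:hidden}) gives $\|z_m-z_m'\|\le n^4\Lambda^{-2}2^m$ on $\mathcal U$. By (\ref{eq:prod}), both $z_m$ and $z_m'$ are $n^32^m$-Lipschitz.

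Fix $2\le\ell\le L$ and $W\in\mathcal S$. Let $W'\in\mathcal S$ agree with $W$ in layers $1,\dots,\ell-1$, and let $w'$ be row $i$ of $W'_\ell$. Let $u$ be a probe of $(\ell,i)$ for $W$, let $v$ be the unit vector along $\nabla z_{\ell,i}(u)$, and put $t=9\Lambda2^{-R}\le\Lambda^{-2}$. On the segment $u+[-t,t]v$, every neuron other than $(\ell,i)$ has constant sign in both networks. Therefore
\[
|\Phi(u+tv)+\Phi(u-tv)-2\Phi(u)|\ge t2^L/\Lambda=9\gamma.
\]
Since $\rho(\Phi,\Phi')\le2\gamma$, the function $\Phi'$ is not affine on this segment. Hence $z'_{\ell,i}$ vanishes somewhere on it, and
$|w'^\top h_{\ell-1}(u)|=|z'_{\ell,i}(u)|\le n^32^\ell t$.
Now (\ref{eq:rigid}) gives $\|\Pi w'\|\le\Lambda^32^{-R}$.

Thus, once the earlier layers are fixed, each row of layer $\ell$ is confined to a set of volume at most $(2\Lambda^32^{-R})^{n-n/L}$, whatever the later layers are. Integrating over $W_{L+1},W_L,\dots,W_1$ in this order gives
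\[
\operatorname{vol}(\mathcal S)\le(2\Lambda^32^{-R})^{(L-2)n^2}.
\]
Finally, $R(L-2)n^2\ge R(1-2/L)M\ge RM-4M$.
\end{IEEEproof}

\subsection{Construction of the Network}

The first step does not use the samples. It finds, in each layer, a subspace that is mapped to the corresponding subspace of the next layer with gain almost $2$, up to an orthogonal remainder.

Let $A$ be as in Lemma \ref{lem:norm}, on the cycle $\mathbb Z/2L\mathbb Z$. Write $\ntr=n^{-1}\operatorname{tr}$ for $n\times n$ matrices. Let $f$ equal $0$ below $4-2/L$, equal $1$ above $4-1/L$, and be linear in between. Put $\varsigma^2=\operatorname{tr}f(A)^2/(2Ln)$ and $\theta=L^{-1/2}$. Draw independent $\Gamma_j,\Gamma_j'\in\R^{n\times kr}$ with $N(0,1/n)$ entries. For $1\le\ell\le L$, define
\begin{gather*}
P_\ell=\frac{\sqrt{1-\theta^2}}{\varsigma}\sum_jf(A)_{\ell j}\Gamma_j+\theta\Gamma_\ell',\qquad
Z_1=\sqrt2\,\Gamma_1,\qquad Z_\ell=G_\ell P_{\ell-1}\quad(\ell\ge2),\\
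\alpha_\ell=\frac{\operatorname{tr}(P_\ell^\top Z_\ell)}{kr},\qquad
\beta_\ell=\frac{\|\alpha_\ell P_\ell-Z_\ell\|_F}{\sqrt{kr}},\qquad
Q_\ell=\frac{\alpha_\ell P_\ell-Z_\ell}{\beta_\ell},\qquad B_\ell=[P_\ell,\,Q_\ell].
\end{gather*}
If $B_\ell$ is undefined or lacks full column rank, replace it by any fixed matrix with orthonormal columns.

\begin{lemma}\label{lem:frames}
W.h.p., for all $\ell$, we have $B_\ell^\top B_\ell=I+\Ot(\sqrt p)$ and $\alpha_\ell,\beta_\ell\in[L^{-3},3]$. Moreover, $2-4/L\le\alpha_\ell\le2$ for $\ell\ge2$.
\end{lemma}
\begin{IEEEproof}
Let $\mu$ be the expected empirical spectral distribution of $A$. It is symmetric because the cycle is even. All terms in Wick's formula for its moments are nonnegative, and the noncrossing pairings alone give
\[
\int x^{2m}\,d\mu\ge\frac{4^m}{m+1}\binom{2m}{m}\ge c\,16^mm^{-3/2}.
\]
Take $m=L^2$. The range $|x|\le4-1/L$ contributes at most $16^me^{-L/2}$. By Lemma \ref{lem:norm}, the range $|x|>4+n^{-1/4}$ contributes at most $16^me^{-c\sqrt n}$. In between, $x^{2m}\le2\cdot16^m$. Hence
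\[
\varsigma_0^2:=\int f^2d\mu\ge\mu([4-1/L,\infty))\ge cL^{-3}.
\]

Put $U=f(A)^2$. By cyclic symmetry, $\E\,\ntr U_{\ell\ell}=\varsigma_0^2$ and $\E\,\ntr f(A)_{11}=\int f\,d\mu\ge\varsigma_0^2$. Since
$\ntr(AU)_{\ell\ell}=\ntr(G_\ell U_{\ell-1,\ell})+\ntr(G_{\ell+1}U_{\ell,\ell+1})$, we also have
\[
\E\,\ntr(G_\ell U_{\ell-1,\ell})=\frac12\int xf^2d\mu\in\big[(2-1/L)\varsigma_0^2,\ (2+n^{-1/4})\varsigma_0^2\big].
\]
A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. So each of these three normalized traces has gradient $\Ot((1+\|A\|)/n)$ with respect to the underlying standard Gaussians. By the Gaussian Poincar\'e inequality, w.h.p. all of them, and hence $\varsigma^2$, are within $n^{-1/2}$ of their means.

Condition on $A$, and let $\Gamma$ be the vertical stack of all $\Gamma_j$ and $\Gamma_j'$. For fixed matrices $V,V'$ with $n$ rows, the Hanson--Wright inequality and a net give, except with probability $e^{-kr}$,
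\[
\|(V\Gamma)^\top V'\Gamma-\ntr(V'V^\top)I\|\le C\|V\|\|V'\|\sqrt{kr/n}.
\]
Each of $P_\ell,Z_\ell,\Gamma_\ell'$ has the form $V\Gamma$ with $V=\Ot(1)$, and $kr/n\le p$. All their pairwise Gram matrices are therefore scalar up to $\Ot(\sqrt p)$. Up to this error, $P_\ell^\top P_\ell=I$ and
\[
\alpha_1=\sqrt{2(1-\theta^2)}\,\varsigma_0^{-1}\!\int f\,d\mu,\qquad
\alpha_\ell=\frac{1-\theta^2}{2\varsigma_0^2}\int xf^2d\mu\quad(\ell\ge2).
\]
This gives $L^{-2}\le\alpha_1\le2$ and the stated bounds for $\ell\ge2$.

To the same accuracy, $V_\ell=\alpha_\ell P_\ell-Z_\ell$ satisfies $P_\ell^\top V_\ell=0$, $V_\ell^\top V_\ell=\beta_\ell^2I$ and $V_\ell^\top\Gamma_\ell'=\alpha_\ell\theta I$. The last identity forces $\beta_\ell\ge\alpha_\ell\theta/2\ge L^{-3}$. Also $\beta_\ell\le\|Z_\ell\|+o(1)\le2\sqrt2+o(1)$. Dividing by $\beta_\ell$ proves the claim about $B_\ell$.
\end{IEEEproof}

Next, arrange the samples as the rows of $n\times r$ matrices $X_\ell^s$ and $\bar X_\ell^s$, for $\ell\le L$ and $s\le k$. Put
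\[
Y_\ell=n^{-1/2}[X_\ell^1,\dots,X_\ell^k,\bar X_\ell^1,\dots,\bar X_\ell^k],\qquad \pol(B)=B(B^\top B)^{-1/2}.
\]
Draw $O_\ell$ uniformly from the orthogonal matrices with $O_\ell\pol(B_\ell)=\pol(Y_\ell)$, and let $O_0=I_d$. Let $K_1\in\R^{n\times d}$ consist of $\sqrt{2n/d}\,\Gamma_1$ followed by columns of fresh $N(0,2/d)$ entries, and let $K_\ell=G_\ell$ for $2\le\ell\le L$. Let $N_\ell$ have the law of $K_\ell$ and be independent of everything else. The reduction outputs
\begin{align}\label{eq:W}
W_\ell=O_\ell\big(\sqrt{1-n^{-2}}\,K_\ell+n^{-1}N_\ell\big)O_{\ell-1}^\top,\qquad 1\le\ell\le L,
\end{align}
and a fresh Gaussian layer $W_{L+1}$. We call $A,\Gamma_j,\Gamma_j',K_1,N_\ell$ the \emph{auxiliary matrices}.

In the null case, the $\pol(Y_\ell)$ are independent uniformly random frames. Hence the $O_\ell$ are independent Haar matrices, independent of the auxiliary matrices. The middle factors in (\ref{eq:W}) are independent Gaussian layers, so $\Phi$ is exactly Gaussian.

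Two further facts hold in both cases. First, rotations do not change $\omega(W)$ or the layer norms. Thus w.h.p. $\omega(W)\le2+1/L$, $\|W_1\|\le n$, and $\|W_\ell\|\le3$ for $\ell\ge2$. Second, the $O_\ell$ do not depend on the $N_\ell$, which gives:
\begin{itemize}
\item[(G)] Conditionally on everything except $N_1,\dots,N_L$ and $W_{L+1}$, the weights are independent Gaussian variables. Their variance is constant within each layer and at least $n^{-3}$.
\end{itemize}

\subsection{The Planted Case}

From now on the samples are planted. Put $\xi_\ell^s=X_\ell^sy/\sqrt n$, $\chi_\ell^s=\bar X_\ell^sy/\sqrt n$ and $H=(pn)^{-1/2}$. Let $S_\ell^s$ and $T_\ell^s$ be the sets of coordinates of $\xi_\ell^s$ and $\chi_\ell^s$ at which $\varepsilon=1$ in (\ref{eq:nu}). Gaussian tail bounds and Chernoff bounds show that w.h.p. the following hold for all indices.
\begin{itemize}
\item[(P1)] The entries of $\xi_\ell^s-H\mathbf 1_{S_\ell^s}$ and $\chi_\ell^s-H\mathbf 1_{T_\ell^s}$ are $\Ot(\sqrt{p/n})=\Ot(p)H$.
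\item[(P2)] Any two of the $2k$ sets of a layer share at most $2p^2n$ elements. Each coordinate lies in at most $4pk$ of these sets.
\item[(P3)] Let $\ell\ge2$ and $i,j\le n$. For each $q\le4$ there is an index $s$ for which the $q$th of the statements $i\in S_\ell^s$, $i\in T_\ell^s$, $j\in S_{\ell-1}^s$, $j\in T_{\ell-1}^s$ holds and the other three fail.
\end{itemize}
For (P3), each failure probability is $(1-p(1-p)^3)^k\le\exp(-p^{-1/2}/2)$.

Given $y$, the rows of $\sqrt nY_\ell$ are independent and isotropic, with sub-Gaussian norm $O(p^{-1/2})$. Hence w.h.p. $\|Y_\ell^\top Y_\ell-I\|\le Cp^{-1}\sqrt{kr/n}\le\sqrt p$. By Lemma \ref{lem:frames}, $O_\ell B_\ell=Y_\ell+\Ot(\sqrt p)$. Let $u^s\in\R^d$ equal $\sqrt{d/n}\,y$ on the $s$th block of $r$ coordinates and zero elsewhere. From $Z_\ell=\alpha_\ell P_\ell-\beta_\ell Q_\ell$ and (\ref{eq:W}), with the convention $\xi_0^s=u^s$, we obtain
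\begin{align}\label{eq:step}
W_\ell\xi_{\ell-1}^s=\alpha_\ell\xi_\ell^s-\beta_\ell\chi_\ell^s+\Ot(\sqrt p),\qquad 1\le\ell\le L.
\end{align}
The vectors $\xi_\ell^s$ and $\chi_\ell^s$ are nearly nonnegative and have nearly disjoint supports. ReLU therefore removes the second term, and the signal doubles in each layer after the first. The next lemma makes this precise on four-dimensional boxes of inputs.

Put $t_0=1$ and $t_\ell=\alpha_1\cdots\alpha_\ell$, so that $L^{-4}2^\ell\le t_\ell\le2^{\ell+1}$. For distinct $s_1,\dots,s_4$ and $a\in\mathcal A=[L^{-4},L^4]^4$, consider the input $u(a)=\sum_qa_qu^{s_q}$, which has norm $o(1)$. Let $D_\ell(a)$ be the diagonal matrix of the indicators of $z_{\ell,i}>0$ at this input, and put
\[
x_\ell^q(a)=W_\ell D_{\ell-1}W_{\ell-1}\cdots D_1W_1u^{s_q}.
\]
Then $z_\ell=\sum_qa_qx_\ell^q$. Moreover, $x_\ell^q=\partial z_\ell/\partial a_q$ wherever $D_1,\dots,D_{\ell-1}$ are locally constant.

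\begin{lemma}\label{lem:lin}
W.h.p., for all quadruples, all $a\in\mathcal A$, and all $\ell$ and $q$, with $s=s_q$,
\begin{align}
x_\ell^q&=t_{\ell-1}H\big(\alpha_\ell\mathbf 1_{S_\ell^s}-\beta_\ell\mathbf 1_{T_\ell^s}+\Ot(p^{1/4})\big)&&\text{in each coordinate},\label{eq:entry}\\
D_\ell x_\ell^q&=t_\ell\big(\xi_\ell^s+\Ot(\sqrt p)\big)&&\text{in Euclidean norm}.\label{eq:eucl}
\end{align}
\end{lemma}
\begin{IEEEproof}
We first show that errors are spread over the coordinates. Let $\Xi$ be the matrix whose $2k$ columns are all the $\xi_\ell^s$ and $\chi_\ell^s$ of layer $\ell$, and let $\Pi$ project onto their span. Condition on $y$, on $\Xi$, on the auxiliary matrices and on $O_1,\dots,O_{\ell-1}$.

For each quadruple, $(D_1,\dots,D_{\ell-1})$ takes at most $(n+1)^{4L}$ values as $a$ ranges over $\R^4$. Hence every $x_\ell^q(a)$ equals $O_\ell v$ for some $v$ in a fixed set of size $n^{CL}$. The conditional law of $Y_\ell$ is invariant under left multiplication by orthogonal matrices that fix $\Xi$. The same is true of $O_\ell$, because $\pol$ commutes with such multiplication. So $(I-\Pi)O_\ell v$ has a uniformly random direction in $\ker\Pi$. By a union bound, w.h.p.
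\[
\|(I-\Pi)x_\ell^q\|_\infty\le C\sqrt{L\log n/n}\;\|(I-\Pi)x_\ell^q\|
\]
for all these vectors and all $\ell$. The columns of $\Xi$ are nearly orthonormal, and its rows have norm $O(\sqrt{k/n})$ by (P1) and (P2). Thus $\|\Pi e\|_\infty\le C\sqrt{k/n}\|e\|$ for every $e$. Together,
\begin{align}\label{eq:spread}
\|e\|_\infty\le\Ot(\sqrt{k/n})\,\|e\|\qquad\text{for }e=x_\ell^q/t_{\ell-1}-\alpha_\ell\xi_\ell^s+\beta_\ell\chi_\ell^s.
\end{align}

Fix a quadruple and $a$. Call layer $m$ \emph{correct} if each neuron lying in exactly one of the eight sets $S_m^{s_q},T_m^{s_q}$ is active when that set is an $S$, and inactive when it is a $T$. In a correct layer, (P1) and (P2) give $D_m(\alpha_m\xi_m^s-\beta_m\chi_m^s)=\alpha_m\xi_m^s+\Ot(\sqrt p)$. Put $\eta_0=0$ and $\eta_m=D_mx_m^q-t_m\xi_m^s$. By (\ref{eq:step}), a correct layer satisfies
\[
\eta_m=D_mW_m\eta_{m-1}+\Ot(2^m\sqrt p).
\]
If layers $1,\dots,m$ are correct, unrolling this recursion with (\ref{eq:prod}) gives $\eta_m=\Ot(2^m\sqrt p)$, with a constant independent of $m$. This is (\ref{eq:eucl}) for layer $m$.

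Suppose now that all layers before $\ell$ are correct. By the bound on $\eta_{\ell-1}$ and (\ref{eq:step}), the vector $e$ in (\ref{eq:spread}) has norm $\Ot(\sqrt p)$. Hence $\|e\|_\infty=\Ot(p\sqrt k)H=\Ot(p^{1/4})H$, and (P1) gives (\ref{eq:entry}). Summing (\ref{eq:entry}) with the coefficients $a_q$ shows that layer $\ell$ is correct, because $a_q\alpha_\ell$ and $a_q\beta_\ell$ are at least $L^{-7}$. Induction completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:planted}
In the planted case, the network is $n^C$-rigid w.h.p.
\end{lemma}
\begin{IEEEproof}
The norm conditions were checked after (\ref{eq:W}). By Lemma \ref{lem:lin}, w.h.p. each $z_m$ is $n2^m$-Lipschitz as a function of $a\in\mathcal A$, and
\begin{align}\label{eq:size}
\|z_m\|\le n2^m,\qquad \|h_m\|\ge2^m/n,\qquad \|h_m\|_\infty\le\|h_m\|/2.
\end{align}
The middle bound also holds for $m=0$. For each quadruple we work in the square $\{a\in\mathcal A:a_2=a_4=1\}$. There are at most $k^4\le n$ squares, and their inputs $u(a)$ are fixed under the conditioning in (G).

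\emph{Step 1: no three neurons nearly vanish together.} Put $\zeta=n^{-20}$. We claim that w.h.p., at each point of each square, at most two neurons have $|z_{m,j}|\le\zeta2^m$. Take a $\zeta$-net of each square with at most $n\zeta^{-2}$ points. A violation gives a net point at which three neurons have $|z_{m,j}|\le2n\zeta2^m$.

By (G), given earlier layers with $\|h_{m-1}\|\ge2^{m-1}/n$, the entries of $z_m$ at a fixed point are independent, with densities at most $n^32^{-m}$. Exposing the layers in order, the probability of the event for a given point and triple, together with (\ref{eq:size}), is at most $(4n^4\zeta)^3$. There are at most $n^4$ triples, so the union bound gives $64n^{18}\zeta=o(1)$.

\emph{Step 2: every neuron influences the output.} Take a $\zeta/(2n)$-net of each square. We claim that w.h.p., at all net points and for all hidden neurons,
\begin{align}\label{eq:back}
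|\partial\Phi/\partial h_{\ell,i}|\ge n^{-C}2^{L-\ell}.
\end{align}
Here $\partial\Phi/\partial h_{\ell,i}=g^\top W_{\ell+1}e_i$, where $e_i$ is a standard basis vector, $g^\top=W_{L+1}D_LW_L\cdots D_{\ell+1}$ for $\ell<L$, and $g=1$ for $\ell=L$.

There are polynomially many net points, and $W_{L+1}$ is independent of $h_L$. So for a large constant $C_1$, w.h.p. $|\Phi|\ge n^{-C_1}2^L$ at all of them. For $\ell<L$ we have $\Phi=g^\top z_{\ell+1}$, so (\ref{eq:size}) gives $\|g\|\ge n^{-C_1-2}2^{L-\ell}$. This also holds for $\ell=L$.

Fix a net point. In addition to the conditioning in (G), condition on all layers except $W_{\ell+1}$, and on the vector $W_{\ell+1}h_\ell$. This determines $g$ and $h_\ell$. Then $g^\top W_{\ell+1}e_i$ is Gaussian, with standard deviation at least $n^{-3/2}\|g\|\operatorname{dist}(e_i,\R h_\ell)$. The distance is at least $1/2$ by (\ref{eq:size}). A union bound gives (\ref{eq:back}) for a large enough $C$.

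\emph{Step 3: the zero sets of any two adjacent neurons cross.} The rest of the proof is deterministic. Fix $2\le\ell\le L$ and $i,j\le n$, and take the quadruple supplied by (P3). On its square, put
\[
\lambda=\frac{z_{\ell,i}}{t_\ell H},\qquad \lambda'=\frac{z_{\ell-1,j}}{t_{\ell-1}H}.
\]
By (\ref{eq:entry}),
\[
\lambda=a_1-\beta_\ell/\alpha_\ell+\Ot(p^{1/4}),\qquad
\lambda'=a_3-\beta_{\ell-1}/\alpha_{\ell-1}+\Ot(p^{1/4}),
\]
and on each linear piece the Jacobian of $(\lambda,\lambda')$ in $(a_1,a_3)$ is $I_2+o(1)$. The two ratios lie in $[L^{-3}/3,3L^3]$. By the Poincar\'e--Miranda theorem, $\lambda$ and $\lambda'$ have a common zero $a^*$. It lies at distance at least $L^{-4}$ from the boundary of the square.

Let $\mathcal D$ be the closed disc of radius $\zeta/(2n)$ around $a^*$. By Step 1, every other neuron has constant sign on $\mathcal D$, and its preactivation has modulus at least $\zeta2^{m-1}$ if it belongs to layer $m$. Hence $\partial\Phi/\partial h_{\ell,i}$ is constant on $\mathcal D$, and it satisfies (\ref{eq:back}) because $\mathcal D$ contains a net point. Moreover, $\lambda'$ is affine on $\mathcal D$ and
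\begin{align}\label{eq:local}
h_{\ell-1}(a)=h_{\ell-1}(a^*)+J(a-a^*)+t_{\ell-1}H\,\sigma(\lambda'(a))\,e_j
\end{align}
for a fixed linear map $J$.

\emph{Step 4: each crossing reveals one weight.} The function $\lambda$ is affine on each side of the line $\lambda'=0$. Its zero set in $\mathcal D$ therefore consists of two rays from $a^*$, with directions $v_+$ and $-v_-$, where $\partial_{v_\pm}\lambda'=1$ and $\|v_\pm\|\le2$. Put $\tau=\zeta/n^2$ and consider the four points
\[
a^*+\tau v_+,\quad a^*+2\tau v_+,\quad a^*-\tau v_-,\quad a^*-2\tau v_-.
\]
At each of them, $|z_{\ell-1,j}|\ge\tau t_{\ell-1}H$ and $\|\nabla_uz_{\ell,i}\|\ge t_\ell H/2$. With Step 3, this shows that they give probes of $(\ell,i)$ for $\Lambda=n^C$.

Let $v$ be the direction with $\partial_v\lambda'=0$ and $\partial_v\lambda=1$. By continuity it is the same on both sides of the line. It has norm at most $2$, and $v_+-v_-$ is a multiple of it. By (\ref{eq:local}), the sum of the values of $h_{\ell-1}$ at the four probes, with signs $-,+,-,+$, equals
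\[
\tau t_{\ell-1}H\,\psi_j,\qquad\text{where }\psi_j=e_j+\vartheta Jv\text{ for some }\vartheta\in\R.
\]
Let $w$ be row $i$ of $W_\ell$. It is orthogonal to $h_{\ell-1}$ at each probe, so $w^\top\psi_j=0$. Since $w^\top Jv=t_\ell H$, this gives $\vartheta=-w_j/(t_\ell H)$. By (\ref{eq:eucl}), $\|Jv\|\le Ct_{\ell-1}$. Therefore $\|\psi_j-e_j\|\le C|w_j|/H$.

Now let $j$ vary, and let $\Psi$ be the matrix with rows $\psi_j^\top$. Then $\|\Psi-I\|_F^2\le C\|w\|^2/H^2\le Cpn$. So all but at most $Cpn\le n/L$ singular values of $\Psi$ are at least $1/2$. Let $\Pi$ project onto the corresponding right singular vectors. For every $w'\in\R^n$,
\[
\|\Pi w'\|\le2\|\Psi w'\|\le\frac{8\sqrt n}{\tau t_{\ell-1}H}\ \sup_{\text{probes }u}|w'^\top h_{\ell-1}(u)|.
\]
This is (\ref{eq:rigid}) with $\Lambda=n^C$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:red}]
The null case was settled after (\ref{eq:W}). In the planted case, (G) shows that $W$ has a density on $\R^M$ bounded by $n^{3M/2}$. Consider a list of $2^{bM}$ functions. By Lemmas \ref{lem:vol} and \ref{lem:planted}, the probability that $\Phi$ is within $\gamma$ of one of them is at most
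\[
o(1)+2^{bM}\,n^{3M/2}\,n^{CM}\,2^{-RM}.
\]
This is $o(1)$ when $b\le R-C'\log n$ for a sufficiently large constant $C'$.
\end{IEEEproof}

\section{Example}

Take a Gaussian network with $L=\lfloor n^{c_0}\rfloor$ and tolerance $\gamma=1$. Table \ref{tab} compares the resulting rates. The entries are asymptotic calculations, not experiments. The second and third rows certify truncation by multiplying operator norms of the layers. A square Gaussian layer has $\ell_\infty$ operator norm $\Theta(\sqrt n)$ and spectral norm $2^{3/2}+o(1)$. Theorem \ref{thm:cert} treats all layers jointly and lowers the factor per layer to $2$. The last row shows that no change of verifier or format saves more than $O(\log L)$ further bits per weight.

\begin{table}[ht]
\centering
\caption{Bits per Weight for Error at Most 1}\label{tab}
\begin{tabular}{|l|c|}
\hline
\textbf{Method} & \textbf{Bits per weight}\\\hline
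Truncation without a certificate & $O(\log L)$\\\hline
Truncation, product of $\ell_\infty$ norms & $(1/2+o(1))L\log_2n$\\\hline
Truncation, product of spectral norms & $(3/2+o(1))L$\\\hline
Truncation, certificate (\ref{eq:cert}) & $L+O(\log L)$\\\hline
Any certified compressor, under Hypothesis \ref{hyp} & at least $L-O(\log L)$\\\hline
\end{tabular}
\end{table}

\section{Conclusions}

Under Hypothesis \ref{hyp}, the optimal rate of guaranteed compression for Gaussian ReLU networks in the regime (\ref{eq:regime}) is $L+\log_2(1/\gamma)\pm O(\log n)$ bits per weight, and plain truncation attains it. The term $L$ is due entirely to the requirement of an efficient guarantee. The results are asymptotic and do not address trained networks, whose structure may make certification cheaper. It remains open to determine the rate for other activation functions, for small input dimension, and for depth below $\log n$.

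\end{document}
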